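# A short proof of the successive approximation bounds for the discounted Markov game

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the discounted two-person zero-sum Markov game with finitely many states and actions, Van der Wal showed that every nonzero transition memoryless stopping time yields an approximation scheme with two-sided bounds on the value and nearly optimal stationary strategies. We give a simpler proof, with the same hypotheses and constants. Each bound comes from one linear inequality, written down in the state where the strategy under consideration does worst relative to the current iterate. The proof uses no theorem on Markov decision processes, no powers of a policy operator and no auxiliary game. Beyond elementary analysis and probability, we quote only the minimax theorem for matrices and the contraction principle.

## 1. Introduction and notations

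Two players, $P_1$ and $P_2$, control a process on the states $S=\{1,\dots,N\}$. In state $x$ they choose actions $k\in K_x$ and $\ell\in L_x$ from finite nonempty sets. Then $P_2$ pays $r(x,k,\ell)$ to $P_1$, and the next state is drawn from the probability distribution $p(\cdot\,|\,x,k,\ell)$. Payments are discounted by a factor $\beta$, $0\le\beta<1$.

Write $X_t$ for the state and $q_t$ for the payment at time $t=0,1,\dots$. The history $H_t$ consists of $X_t$ and all earlier states and actions. A *strategy*, $\pi$ for $P_1$ or $\rho$ for $P_2$, assigns a mixed action to every history. Given the history, the players randomize independently. A *policy*, $f$ for $P_1$ or $g$ for $P_2$, assigns a mixed action to every state. We identify a policy with the stationary strategy that always uses it.

Expectation for initial state $x$ is written $E_x^{\pi,\rho}$, and
$$V(\pi,\rho)(x):=E_x^{\pi,\rho}\sum_{t\ge0}\beta^tq_t .$$
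Inequalities, suprema and infima of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. The *value* is
$$v_\beta=\sup_\pi\inf_\rho V(\pi,\rho)=\inf_\rho\sup_\pi V(\pi,\rho).$$
Its existence is due to Shapley [8] and will be reproved in passing. A strategy is *$\varepsilon$-optimal* if it secures the value up to $\varepsilon$ from every state against every opposing strategy.

Bounds on the optimal return in terms of two consecutive iterates go back to MacQueen [2] for Markov decision processes; see also Porteus [5]. Wessels [13] used stopping times to generate iteration schemes, an approach pursued by Van Nunen [4]. Van der Wal [10] carried it over to games. His main result, theorem 4 of [10], is theorem 2 below.

The proof in [10] obtains the strategies by applying Shapley's theorem to a game with $2N$ states. It then restricts the opponent to policies by the optimality theorem for decision processes [1], estimates all powers of a stopped policy operator by induction, and identifies their limit by a lemma from [13]. We know of no simpler earlier proof of the full statement, although we have not checked the later accounts [11, 12] line by line.

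Here we work directly with the amount that a policy guarantees, and examine it in a single state. The devices involved are known. Lemma 1 is the usual telescoping identity behind optional stopping. The proof of theorem 1 is Shapley's argument [8], applied to the stopped game. Inequality (3) is the easy half of the optimality equation, as in Ross [7]. Solving for an unknown extremum in the state where it is attained occurs, for example, in Singh and Yee [9] and, in a form close to ours, in Quatmann and Katoen [6, proposition 2] for Markov chains. Our contribution is to show that these devices suffice for the whole theorem, including its constants and history-dependent opponents.

Section 2 solves the stopped game, section 3 proves the bounds, and section 4 reviews what has been used.

## 2. Stopping times

**Definition 1.** A *nonzero stopping time* is a function $\tau$ of $(X_0,X_1,\dots)$ with values in $\{1,2,\dots,\infty\}$ such that, for every finite $t$, the event $\{\tau=t\}$ is determined by $X_0,\dots,X_t$. It is *transition memoryless* if, for some $T\subset S^2$,
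$$\tau=\inf\{t\ge1:(X_{t-1},X_t)\in T\},\qquad \inf\emptyset:=\infty .$$

**Definition 2.** For a nonzero stopping time $\tau$ and $v\in\mathbb R^N$ put
$$L_\tau(\pi,\rho)v(x):=E_x^{\pi,\rho}\Big[\sum_{t<\tau}\beta^tq_t+\beta^\tau v(X_\tau)\Big],\qquad U_\tau v:=\sup_\pi\inf_\rho L_\tau(\pi,\rho)v .$$
Terms containing $\beta^\tau$ are read as $0$ when $\tau=\infty$.

The running payments cancel in a difference, so
$$L_\tau(\pi,\rho)v(x)-L_\tau(\pi,\rho)w(x)=E_x^{\pi,\rho}\big[\beta^\tau(v-w)(X_\tau)\big].\tag{1}$$

**Lemma 1.** Let $\tau$ be a nonzero stopping time, and fix $x,\pi,\rho$ and $v,w\in\mathbb R^N$. Put $Y_t:=w(X_t)$ for $t<\tau$ and $Y_t:=v(X_t)$ for $t\ge\tau$. Then
$$L_\tau(\pi,\rho)v(x)-w(x)=E_x^{\pi,\rho}\sum_{t<\tau}\beta^tD_t,\qquad\text{where } D_t:=E_x^{\pi,\rho}[q_t+\beta Y_{t+1}\mid H_t]-w(X_t).$$

**Proof.** We have $Y_0=w(x)$ and $\beta^tY_t\to0$. So on every path, whether or not $\tau$ is finite,
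$$\sum_{t<\tau}\beta^tq_t+\beta^\tau v(X_\tau)-w(x)=\sum_{t\ge0}\beta^t1_{\{t<\tau\}}\,(q_t+\beta Y_{t+1}-Y_t).$$
The brackets are uniformly bounded, so expectations may be taken term by term. In term $t$, condition on $H_t$, which determines the event $\{t<\tau\}$. □

The lemma first supplies the strategies that appear in the bounds (theorem 3 of [10]).

**Theorem 1.** Let $\tau$ be nonzero and transition memoryless, and let $v\in\mathbb R^N$. There are policies $f$ and $g$ with
$$L_\tau(\pi,g)v\le U_\tau v\le L_\tau(f,\rho)v\qquad\text{for all }\pi,\rho.\tag{2}$$

**Proof.** For $w\in\mathbb R^N$ let $A_x(w)$ be the $K_x\times L_x$ matrix with entries
$$r(x,k,\ell)+\beta\sum_{y:(x,y)\in T}p(y|x,k,\ell)\,v(y)+\beta\sum_{y:(x,y)\notin T}p(y|x,k,\ell)\,w(y).$$
By the minimax theorem [3], every finite matrix game $A$ has a value $\operatorname{val}A$ and optimal mixed actions for both players. Changing each entry by at most $\eta$ changes the value by at most $\eta$. Hence $w\mapsto(\operatorname{val}A_x(w))_{x\in S}$ is a $\beta$-contraction of $\mathbb R^N$ and has a fixed point $w$. Choose $f(x)$ and $g(x)$ optimal in $A_x(w)$.

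Apply lemma 1 to $v$ and $w$. On $\{t<\tau\}$ we have $\tau=t+1$ exactly when $(X_t,X_{t+1})\in T$. So on this event $D_t$ is the payoff of the current mixed actions in $A_{X_t}(w)$, minus the value of that matrix. It is therefore nonnegative if $P_1$ uses $f$, and nonpositive if $P_2$ uses $g$. Thus $L_\tau(\pi,g)v\le w\le L_\tau(f,\rho)v$ for all $\pi,\rho$, which also shows that $w=U_\tau v$. □

For $T=\emptyset$ we have $\tau\equiv\infty$ and $L_\tau(\pi,\rho)v=V(\pi,\rho)$. In this case the proof shows that $v_\beta$ exists and produces optimal policies $f^*,g^*$.

**Remark 1.** Theorem 2 of [10] follows as well, although the bounds do not need it. Let $\tau$ be any nonzero stopping time. Since $\beta^\tau\le\beta$, identity (1) gives
$$\|U_\tau v-U_\tau w\|\le\beta\|v-w\| .$$
For $v=w=v_\beta$ the variables $D_t$ of lemma 1 do not depend on $\tau$. By the case $T=\emptyset$ they are nonnegative under $f^*$ and nonpositive under $g^*$. Hence $L_\tau(\pi,g^*)v_\beta\le v_\beta\le L_\tau(f^*,\rho)v_\beta$ for all $\pi,\rho$, and $v_\beta$ is the unique fixed point of $U_\tau$.

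## 3. Bounds for successive approximation

Fix a nonzero transition memoryless stopping time $\tau$ and any $v_0\in\mathbb R^N$ (in [10], $v_0=0$). For $n\ge1$ let $v_n:=U_\tau v_{n-1}$, and let $f_n,g_n$ be any policies satisfying (2) with $v=v_{n-1}$. Put
$$\lambda_n:=\min_x\,(v_n-v_{n-1})(x),\qquad \mu_n:=\max_x\,(v_n-v_{n-1})(x),$$
$$a_n:=\begin{cases}\max_{x,g}E_x^{f_n,g}\beta^\tau&\text{if }\lambda_n<0,\\[2pt] \min_{x,g}E_x^{f_n,g}\beta^\tau&\text{if }\lambda_n\ge0,\end{cases}\qquad
b_n:=\begin{cases}\min_{x,f}E_x^{f,g_n}\beta^\tau&\text{if }\mu_n<0,\\[2pt] \max_{x,f}E_x^{f,g_n}\beta^\tau&\text{if }\mu_n\ge0.\end{cases}$$
Both $a_n$ and $b_n$ lie in $[0,\beta]$. The extrema are attained: the sets of policies are compact, and $E_x^{f,g}\beta^\tau=\sum_t\beta^tP_x^{f,g}(\tau=t)$ is a uniformly convergent series of polynomials in the action probabilities.

**Theorem 2** (Van der Wal [10, theorem 4]). Let $\tau$ be nonzero and transition memoryless. For all $n\ge1$ and all strategies $\pi,\rho$:

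i) $\displaystyle v_n+\frac{a_n\lambda_n}{1-a_n}\,e\ \le\ v_\beta\ \le\ v_n+\frac{b_n\mu_n}{1-b_n}\,e,$

ii) $\displaystyle V(f_n,\rho)\ \ge\ v_n+\frac{a_n\lambda_n}{1-a_n}\,e,$

iii) $\displaystyle V(\pi,g_n)\ \le\ v_n+\frac{b_n\mu_n}{1-b_n}\,e.$

**Proof.** For ii), write $f=f_n$ and let $u:=\inf_\rho V(f,\rho)$ be what $f$ guarantees. It is finite because payments are bounded. After a first transition to $y$, the policy $f$ again guarantees $u(y)$, however $P_2$ continues. Conditioning on the first step therefore gives
$$u(x)\ \ge\ \min_{\ell\in L_x}\ \sum_kf(k|x)\Big[r(x,k,\ell)+\beta\sum_yp(y|x,k,\ell)\,u(y)\Big].\tag{3}$$
Let $g$ choose a minimizing $\ell$ in every state, and put $L:=L_\tau(f,g)$. In lemma 1 with $v=w=u$, inequality (3) says that $D_t\le0$ under $(f,g)$. Together with (2) this gives
$$Lu\le u,\qquad Lv_{n-1}\ge v_n .$$

Let $m$ be the smallest component of $u-v_n$, attained in state $z$, and put $c:=E_z^{f,g}\beta^\tau\le\beta$. Then $u-v_{n-1}\ge(m+\lambda_n)e$, so by (1)
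$$m=u(z)-v_n(z)\ \ge\ Lu(z)-Lv_{n-1}(z)\ \ge\ c\,(m+\lambda_n).\tag{4}$$
Solving for $m$, we find
$$m\ \ge\ \frac{c\lambda_n}{1-c}\ \ge\ \frac{a_n\lambda_n}{1-a_n}.$$
The last step holds because $s/(1-s)$ increases on $[0,1)$, while $c\ge a_n$ if $\lambda_n\ge0$ and $c\le a_n$ if $\lambda_n<0$. Since $V(f,\rho)\ge u\ge v_n+me$, this proves ii).

Now interchange the players and change the signs of $r$, $v_{n-1}$ and $v_n$. This exchanges the two inequalities in (2) and turns $\lambda_n$ into $-\mu_n$. It turns $a_n$ into $b_n$ unless $\mu_n=0$, in which case the correction term vanishes anyway. So ii) becomes iii).

Finally, i) follows from ii), iii) and $\inf_\rho V(f_n,\rho)\le v_\beta\le\sup_\pi V(\pi,g_n)$. □

**Remark 2.** Let
$$\delta_n:=\frac{b_n\mu_n}{1-b_n}-\frac{a_n\lambda_n}{1-a_n}$$
be the distance between the two bounds. By theorem 2, both $f_n$ and $g_n$ are $\delta_n$-optimal. The contraction estimate of remark 1 gives $|\lambda_n|,|\mu_n|\le\beta^{n-1}\|v_1-v_0\|$, and hence
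$$\delta_n\le\frac{2\beta^n}{1-\beta}\,\|v_1-v_0\| .$$
So for every $\varepsilon>0$ the algorithm of [10], which iterates until $\delta_n\le\varepsilon$, terminates with $\varepsilon$-optimal stationary strategies for both players. Its four special cases correspond to $T=S^2$, $T=\{x\le y\}$, $T=\{x\ne y\}$ and $T=\{x<y\}$.

## 4. Some concluding remarks

The constants $a_n,b_n$ involve only stationary opponents, whereas theorem 2 concerns all opponents. In [10] this gap is closed by the existence of a stationary best reply. Here the one-step inequality (3) closes it, and we never need to prove that $g$ is a best reply or to evaluate $V(f,g)$. The single line (4) then replaces the induction over the powers of $L$, the summation of the resulting series and the identification of their limit. The minimax theorem and the contraction principle serve only to show that the policies and the value in the statement exist.

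The proof of ii) uses only that $\tau\ge1$ and that $v_n\le L_\tau(f,g)v_{n-1}$ for every nonrandomized policy $g$. It therefore applies unchanged to any nonzero stopping time, any policy $f$ and any two vectors satisfying this inequality, with $\lambda_n$ and $a_n$ computed from these data. In particular, the stopped game need not be solved exactly, and the extremum defining $a_n$ may be restricted to the finitely many nonrandomized policies. The corresponding statements hold for iii).
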